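\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\tcbset{colback=white,colframe=black,boxrule=0.4pt,arc=0pt}

\begin{document}
\title{A Short Proof that Conditional Rewards Can Support Informed Voting
in PoS Governance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional Rewards and Informed Voting}
\institute{}
\maketitle

\begin{abstract}
We revisit the model of Beccuti and Schneider, in which an odd committee of at
least three outcome-neutral representatives buys information at linear cost and
votes with weights proportional to effort. Their main result concerns a rule
that pays the winning coalition only if it contains a majority of the
representatives. For every interior prior, this rule supports a symmetric
equilibrium with strict incentives for sincere voting at the effort of
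proportional sharing. For suitable reward-cost ratios, it also supports one with
higher effort and accuracy. We give a short, self-contained proof of both
statements, using one construction and no differentiation. The main step
computes the value of a correct vote by counting where the budget goes, which
reduces the incentive question to Condorcet's jury theorem. The proof also
yields an explicit sufficient range of reward-cost ratios. As in the original,
these are existence results, and they use pooling off the equilibrium path.
\end{abstract}

\section{Introduction}\label{sec:intro}

A governance protocol that pays its voters usually cannot check whether they
decided well. It sees weights and ballots, but not the quality of the proposal.
Any incentive to study a proposal, and to vote on what was learned, must
therefore come from the way rewards depend on weights and ballots.

Beccuti and Schneider~\cite{BS} study this problem for $N=2n+1\geq3$ delegated
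representatives (DReps) who compete for a budget $B$ and pay $a$ per unit of
effort. The proportional sharing rule (PSR) pays by weight alone. The
conditional proportional sharing rule (CPSR) divides the budget among the
winners, provided that there are at least $n+1$ of them. The main result
of~\cite{BS} is that CPSR makes sincere voting strictly optimal in an
equilibrium with the PSR effort and, for some values of $B/a$, in an equilibrium
with higher effort and accuracy. It is stated there as Theorem~3, Proposition~3
and Corollary~1. We prove these statements together and at full strength.

We begin with two estimates that replace the payoff calculations of~\cite{BS}.

\begin{tcolorbox}
\textbf{Result 1. Two payment estimates.}

Suppose that all DReps exert effort $x>0$ and vote as their signals indicate.
Under CPSR, a correct vote earns at least $2xB/N$ more in expectation than a
wrong one. If one DRep cuts her effort by $d<x$ and votes still follow signals,
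her expected payment is at most $(1-d)^2B/N$.

\smallskip
\textit{Lemmas~\ref{lem:premium} and~\ref{lem:cut}.}
\end{tcolorbox}

The first estimate makes sincere voting strictly optimal at equal efforts. When
these efforts are high enough to overturn the prior, continuity extends the
conclusion to nearby profiles. The second estimate then deters small effort cuts
when $B/a>N/2$, and a unanimous rejection deters every other deviation.

\begin{tcolorbox}
\textbf{Result 2. The main theorem of~\cite{BS}, with an explicit range.}

For every prior $\mu\in(0,1)$, CPSR has a symmetric sincere equilibrium with
strict voting incentives at the PSR effort. It also has one with strictly higher
effort and accuracy whenever
\[
\max\Bigl\{\frac N2,\ |2\mu-1|\,\frac{N^2}{4n}\Bigr\}<\frac Ba<\frac{N^2}{4n}.
\]
This interval is never empty.

\smallskip
\textit{Theorem~\ref{thm:main}.}
\end{tcolorbox}

The largest saving concerns voting after an effort deviation. The proof
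in~\cite{BS} rests on its Lemma~1, which estimates paired binomial sums
separately for downward deviations, upward deviations and maximal effort, and
keeps track of ties in weight. Our argument needs none of this. We also avoid
the binomial pairing at symmetric profiles, the derivative computed at the
effort cap, and the derivative of the binomial tail. That lemma covers large
deviations too; we do not reprove it, since the theorem does not require it.

\paragraph{Roadmap.}
Section~\ref{sec:model} recalls the model and a classical fact about majorities.
Section~\ref{sec:psr} treats PSR. Section~\ref{sec:cpsr} states the two
estimates and the main theorem, and Section~\ref{sec:conclusion} discusses their
scope. The complete proof is in Appendix~\ref{app:proofs}.
Appendix~\ref{app:additional} is not needed for it: there we widen the range
above and rederive the accuracy bound of~\cite[Theorem~2]{BS}.

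\subsection{Related Literature}

Our argument draws on work on rewards in blockchain governance, on paid juries,
and on jury theorems.

In the first line, the closest work is~\cite{BS}, which contains the only
earlier proof of the theorem known to us. Besides the model, we take from it the
idea of continuing with sincere voting after some effort cuts and with pooling
after the other deviations. The factorization in Lemma~\ref{lem:psr} and the
form of identity~\eqref{eq:vote} also appear there. The link between effort,
precision and weight, and the interior PSR effort, are due to Birmpas, Lazos,
Markakis and Penna~\cite{BLMP}. What we add is the budget argument, the bound on
effort cuts, and the observation that voting incentives are needed only near one
symmetric profile. The last step uses the standard fact that strict incentives
survive small changes in payoffs.

In the second line, Caragiannis and Schwartzbach~\cite{CS} study equally
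weighted jurors who are paid for agreeing with the majority. Their equilibrium
conditions are written in terms of the expected gain from a correct vote over a
wrong one. We use the same quantity, but evaluate it from the total paid to
correct voters instead of summing over the votes of the others.

Finally, Lemma~\ref{lem:jury} is classical. It belongs to the jury theorem of
Condorcet~\cite{Condorcet}; see also Grofman, Owen and Feld~\cite{GOF}. We
include its proof so that nothing is taken on citation.

\section{Model}\label{sec:model}

We use the model of~\cite{BS}. There are $N=2n+1$ DReps, where $n\geq1$. A
proposal is good with probability $\mu\in(0,1)$ and bad otherwise. Put
$\delta:=|\mu-1/2|$.

The DReps first choose efforts $x_i\in[0,1/2]$ simultaneously, at cost $ax_i$
with $a>0$. DRep $i$ obtains weight $x_i/\sum_jx_j$, and all weights are zero if
nobody exerts effort. Weights are public, so a DRep with positive effort can
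recover the profile $\mathbf{x}=(x_1,\dots,x_N)$. Each DRep then receives a
private binary signal, which is correct with probability $1/2+x_i$ in either
state. Signals are independent given the state. Let $\hat\mu_i$ be her posterior
probability that the proposal is good.

The DReps then vote simultaneously. The proposal is accepted if the weight voting
for it exceeds $1/2$ and rejected if that weight is below $1/2$; a fair coin
settles equality. The winning coalition $W$ consists of those who voted for the
outcome. A vote or outcome is \emph{correct} if it accepts a good proposal or
rejects a bad one, and \emph{success} means a correct outcome. A payment rule
gives DRep $i$ an amount $f_i(W,\mathbf{x})$. Her payoff is her expected payment
minus $ax_i$. The budget is $B>0$.

\begin{definition}[Voting behavior]
A DRep votes \emph{sincerely} if she accepts exactly when $\hat\mu_i>1/2$. She
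\emph{follows her signal} if she accepts exactly when it is good. The DReps
\emph{pool} if they all cast the same vote regardless of their signals.
\end{definition}

By Bayes' rule, a sincere DRep either follows her signal or casts a constant
vote, and she follows her signal whenever $x_i>\delta$.

\subsection{Incentive Properties}

\begin{definition}[Incentive properties]
\begin{enumerate}
\item \emph{Effort-stage rationality (ER):} given the voting strategies, no DRep
gains by changing her effort.
\item \emph{Budget constraint (BC):} payments never total more than $B$.
\item \emph{Participation constraint (PC):} equilibrium payoffs are nonnegative.
\item \emph{Strict sincere-voting incentive compatibility (strict SVIC)} at a
positive effort profile: if the others vote sincerely, each DRep's sincere vote
is optimal after either signal, and uniquely so when $\hat\mu_i\neq1/2$.
\end{enumerate}
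\end{definition}

\begin{definition}[Equilibrium]
An \emph{equilibrium} consists of efforts and voting strategies such that ER
holds, each vote depends only on the voter's information, and each vote is a
best response after every effort profile. An effort $x>0$ is \emph{sustainable}
if there is a symmetric equilibrium satisfying BC and PC in which all DReps
choose $x$ and then vote sincerely, with strict SVIC at $(x,\dots,x)$.
\end{definition}

\subsection{Accuracy of a Majority}

For a common effort $x$, write $p=1/2+x$ and $q=1/2-x$. Let $F_m(x)$ be the
probability that a majority of $2m+1$ independent signals of precision $p$ is
correct. If all DReps exert $x>0$ and follow their signals, the success
probability is $F_n(x)$.

\begin{lemma}[Condorcet's jury theorem]\label{lem:jury}
The function $F_n$ is strictly increasing on $[0,1/2]$, and
\begin{equation}\label{eq:jury}
F_n(x)=p+x\sum_{m=1}^{n}\binom{2m}{m}(pq)^m\ \geq\ p+2xpq .
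\end{equation}
\end{lemma}

\section{Proportional Sharing Rule (PSR)}\label{sec:psr}

PSR pays DRep $i$ the amount $Bx_i/\sum_jx_j$, whatever the votes, and pays
nothing if all efforts are zero. Define
\[
x^{psr}:=\min\Bigl\{\frac12,\frac{2nB}{aN^2}\Bigr\},\qquad
R_n:=\frac{N^2}{4n},\qquad
U(x):=\frac BN-ax .
\]
Thus $x^{psr}=B/(2aR_n)$ when $B/a\leq R_n$, and $U(x)$ is the payoff from
effort $x$ and an equal share of the budget.

\begin{lemma}[Deviations under proportional sharing]\label{lem:psr}
Let $x^{psr}\leq x\leq1/2$, and suppose that all DReps but one exert $x$. Under
PSR, the remaining DRep's payoff from effort $z\in[0,1/2]$ is at most $U(x)$
unless
\[
0<x-z<N(x-x^{psr}).
\]
\end{lemma}

At $x=x^{psr}$ there is no exception. Since votes do not affect payments, this
effort and sincere voting form an equilibrium, which we call \emph{sincere PSR}.
Slightly above $x^{psr}$, only small effort cuts can be profitable.

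\section{Conditional Proportional Sharing Rule (CPSR)}\label{sec:cpsr}

CPSR pays
\[
f_i(W,\mathbf{x})=B\,\frac{x_i}{\sum_{j\in W}x_j}
\qquad\text{if } i\in W,\quad |W|\geq n+1,\quad \sum_{j\in W}x_j>0,
\]
and zero otherwise. Payments total $B$ or $0$, so BC holds.

\subsection{Voting incentives}

Fix a positive effort profile, and let the DReps other than $i$ follow their
signals. Let $C_i$ be $i$'s expected payment if she casts the correct vote, and
$D_i$ her expected payment if she casts the wrong one. These numbers are the
same in both states, because CPSR treats the alternatives alike and precision
does not depend on the state. By conditional independence, they do not depend on
her signal either. Her expected gain from accepting rather than rejecting is
therefore
\begin{equation}\label{eq:vote}
\hat\mu_i(C_i-D_i)+(1-\hat\mu_i)(D_i-C_i)=(2\hat\mu_i-1)(C_i-D_i).
\end{equation}
At a symmetric profile we drop the index $i$.

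\begin{lemma}[The value of a correct vote]\label{lem:premium}
At the profile $(x,\dots,x)$ with $0<x\leq1/2$,
\[
pC+qD=\frac BN
\qquad\text{and}\qquad
C-D\geq2x\,\frac BN .
\]
\end{lemma}

The reason is that correct voters make up a fraction $p$ of the committee on
average, but collect a fraction $F_n(x)$ of the budget. A correct vote is worth
more than a wrong one because a majority is more reliable than one voter.

\begin{proposition}[Voting continuations]\label{prop:voting}
\begin{enumerate}
\item After any effort profile, if the others pool, joining them is optimal and
yields the PSR payment. It is uniquely optimal for a DRep with positive effort.
\item Strict SVIC holds at $(x,\dots,x)$ for every $x\in(0,1/2]$.
\item If $x>\delta$, then $(x,\dots,x)$ has a neighborhood in $[0,1/2]^N$ on
which all efforts exceed $\delta$ and strict SVIC holds.
\end{enumerate}
\end{proposition}

By Part~1, pooling turns CPSR into PSR, so Lemma~\ref{lem:psr} describes the
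deviations that it deters. Part~3 makes sincere voting available after the small
cuts that remain.

\subsection{Effort incentives}

\begin{lemma}[The cost of an effort cut]\label{lem:cut}
Let $0<d<x\leq1/2$. Suppose that DRep $i$ exerts $x-d$, the others exert $x$,
and everyone follows her signal. Then $i$'s expected payment is at most
$(1-d)^2B/N$.
\end{lemma}

A cut reduces both her share of any reward and her chance of voting correctly.
The two effects contribute the factors $1-d/(2x)$ and $1-2xd$, whose product is
at most $(1-d)^2$ for every $x$.

\subsection{Equilibrium effort and decision accuracy}

\begin{theorem}[Sincere equilibria under CPSR]\label{thm:main}
Let $n\geq1$, $B>0$, $a>0$ and $\mu\in(0,1)$.
\begin{enumerate}
\item The effort $x^{psr}$ is sustainable under CPSR, with the same success
probability as sincere PSR. This probability is one if $B/a\geq R_n$.
\item If
\begin{equation}\label{eq:range}
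\max\{N/2,\ 2\delta R_n\}<B/a<R_n,
\end{equation}
then every $x^*>x^{psr}$ sufficiently close to $x^{psr}$ is sustainable under
CPSR and satisfies $\delta<x^{psr}<x^*<1/2$. Votes follow signals on the
equilibrium path, and the success probability is strictly higher than under
sincere PSR.
\end{enumerate}
\end{theorem}

Part~1 gives Theorem~3 and Proposition~4 of~\cite{BS}. Part~2 gives its
Proposition~3 and Corollary~1, which assert these conclusions for
$R_n-\varepsilon_n(\mu)<B/a<R_n$ with some unspecified
$\varepsilon_n(\mu)\in(0,R_n)$. Indeed, since $R_n-N/2=R_n/N$,
condition~\eqref{eq:range} is that interval with
\[
\varepsilon_n(\mu)=R_n\min\Bigl\{\frac1N,\ 1-2\delta\Bigr\}.
\]

\paragraph{Illustration.}
With three DReps and $1/6\leq\mu\leq5/6$, Part~2 applies whenever $3/2<B/a<9/4$.

\section{Conclusion and Discussion}\label{sec:conclusion}

At equal efforts, CPSR pays out the whole budget, and it pays the correct voters
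exactly when the majority is correct. This determines the value of a correct
vote. That value controls both the choice of vote and, together with a bound on
shares, the loss from cutting effort.

The theorem remains an existence result, and pooling remains an equilibrium of
every voting stage. Our range of reward-cost ratios is sufficient but not
necessary. Because one step uses continuity, we do not quantify how far $x^*$
can exceed $x^{psr}$. Finding the largest sustainable effort would require
studying voting far from the symmetric profile.

\appendix

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:jury}}
\begin{proof}
Add two signals to $2m-1$ others. The majority changes only if its margin was
one and both new signals oppose it. Hence
\[
F_m-F_{m-1}=\binom{2m-1}{m}\bigl(p^{m+1}q^m-p^mq^{m+1}\bigr)
=x\binom{2m}{m}(pq)^m .
\]
Summing from $F_0=p$ gives the equality in~\eqref{eq:jury}, and keeping only the
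term $m=1$ gives the inequality.

For monotonicity, let signal $j$ be correct when $u_j\leq p$, where the $u_j$
are independent and uniform on $[0,1]$. Raising $p$ to $p'$ spoils no signal. It
corrects a wrong majority when all $u_j$ lie in $(p,p']$, which has positive
probability.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:psr}}
\begin{proof}
Put $y=2nB/(aN^2)$ and $d=x-z$. The gain from deviating is
\[
\frac{Bz}{z+2nx}-az-U(x)=\frac{a\,d\,\bigl(N(x-y)-d\bigr)}{z+2nx}.
\]
If $y\leq1/2$, then $y=x^{psr}\leq x$, and the gain is positive only for
$0<d<N(x-x^{psr})$. If $y>1/2$, then $x=1/2<y$ and $d\geq0$, so it is never
positive.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:premium}}
\begin{proof}
Let everyone follow her signal. As weights are equal, the numerical majority
wins and receives all of $B$. So the correct voters jointly receive $B$ with
probability $F=F_n(x)$, and the wrong voters receive it otherwise. Counting the
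same expected totals one DRep at a time gives
\[
NpC=BF,\qquad NqD=B(1-F).
\]
Adding these proves the first claim. Subtracting $p$ times the second from $q$
times the first, and using~\eqref{eq:jury}, gives
\[
Npq\,(C-D)=B(F-p)\geq2xpq\,B .
\]
This proves the second claim if $q>0$. If $q=0$, the others are always correct,
so $C=B/N$ and $D=0$, while $2x=1$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:voting}}
\begin{proof}
\textit{Part 1.} Joining makes the vote unanimous, so CPSR pays as PSR does. A
dissenter is alone and is never paid, because $1<n+1$.

\smallskip\noindent
\textit{Part 2.} At equal efforts, sincere DReps either pool or all follow their
signals. Part~1 covers the first case. The second follows from~\eqref{eq:vote},
since $C>D$ by Lemma~\ref{lem:premium}.

\smallskip\noindent
\textit{Part 3.} Near $(x,\dots,x)$, all efforts exceed $\delta$, so sincere
votes follow signals. Moreover, any $n+1$ DReps outweigh the other $n$, so the
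numerical majority always wins. For each vector of votes, the payments are then
continuous in the efforts, as is the probability of each vector of signals. Thus
each $C_i-D_i$ is continuous there. It is positive at $(x,\dots,x)$, hence
nearby, and~\eqref{eq:vote} gives strict SVIC.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Put $z=x-d$, and suppose that $k$ other DReps vote as $i$ does. If $k<n$, she is
paid nothing, with or without the cut. If $k\geq n$, she receives $B/(k+1)$
without the cut and at most $Bz/(z+kx)$ with it. Since $z+kx\leq2kx$, the ratio
of these amounts is
\begin{equation}\label{eq:share}
\frac{(k+1)z}{z+kx}=1-\frac{kd}{z+kx}\leq1-\frac{d}{2x}.
\end{equation}
The cut does not change the distribution of the others' votes, and $i$ now votes
correctly with probability $p-d$. By Lemma~\ref{lem:premium}, her expected
payment is at most
\[
\Bigl(1-\frac d{2x}\Bigr)\bigl[(p-d)C+(q+d)D\bigr]
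\leq\Bigl(1-\frac d{2x}\Bigr)(1-2xd)\frac BN
\leq(1-d)^2\frac BN ,
\]
where the last step is $2x+1/(2x)\geq2$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $x=x^{psr}+\eta$ and $Q=[x-N\eta,\,x]^N$. For Part~1, take $\eta=0$. For
Part~2, condition~\eqref{eq:range} says that $\delta<x^{psr}<1/2$ and $aN/B<2$.
Take any $\eta>0$ so small that $x<1/2$, that $Q$ lies in the neighborhood of
$(x^{psr},\dots,x^{psr})$ given by Proposition~\ref{prop:voting}(3), and that
\begin{equation}\label{eq:eta}
N\eta\leq2-aN/B .
\end{equation}
Every DRep uses the following strategy: \emph{exert $x$; vote sincerely if the
effort profile is in $Q$, and reject otherwise.}

\paragraph{Voting.}
The strategy is feasible. A DRep with positive effort knows the profile, and one
with zero effort knows that it is outside $Q$. By Proposition~\ref{prop:voting},
strict SVIC holds on $Q$ and pooling is optimal elsewhere. So every prescribed
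vote is a best response.

\paragraph{Effort.}
On the path the whole budget is paid, so by symmetry each payoff is $U(x)$. If a
deviation leaves $Q$, the others pool, and the deviator gets at most her PSR
payoff. This is at most $U(x)$, because the exceptions in Lemma~\ref{lem:psr}
all stay in $Q$. A deviation that stays in $Q$ is a cut of size $0<d\leq N\eta$,
which arises only in Part~2. Everyone then follows her signal, and this is
optimal for the deviator. By Lemma~\ref{lem:cut} and~\eqref{eq:eta}, her gain is
at most
\[
ad-\bigl[1-(1-d)^2\bigr]\frac BN=\frac{Bd}{N}\Bigl(\frac{aN}{B}-2+d\Bigr)\leq0 .
\]
Hence ER holds. PC follows because zero effort yields payoff zero, and CPSR
always satisfies BC.

\paragraph{Accuracy.}
In Part~1, efforts and votes on the path are those of sincere PSR. If
$B/a\geq R_n$, then $x=1/2>\delta$ and every vote is correct. In Part~2, votes
follow signals under both rules, and $F_n(x)>F_n(x^{psr})$ by
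Lemma~\ref{lem:jury}.\qed
\end{proof}

\section{Additional Results}\label{app:additional}

\subsection{A wider range of reward-cost ratios}

The bound in~\eqref{eq:share} used only $k\geq1$. Using $k\geq n$ lowers the
first threshold in~\eqref{eq:range} from order $N$ to order $\sqrt N$.

\begin{proposition}[A wider range]
Part~2 of Theorem~\ref{thm:main} remains true when $N/2$ is replaced by
$\frac34\sqrt N$ in~\eqref{eq:range}.
\end{proposition}

\begin{proof}
Put $\lambda=n/(n+1)$ and $x_0=x^{psr}$. Since $z+kx\leq(k+1)x$ and $k\geq n$,
the ratio in~\eqref{eq:share} is at most $1-\lambda d/x$. The proof of
Lemma~\ref{lem:cut} then bounds the expected payment by
$(1-\lambda d/x)(1-2xd)B/N$. So a cut of size $0<d\leq N\eta$ gains at most
\[
d\Bigl[a-\frac BN\Bigl(\frac\lambda x+2x-2\lambda d\Bigr)\Bigr].
\]
As $a=2nB/(N^2x_0)$, when $\eta\to0$ the bracket tends, uniformly in $d$, to
\[
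\frac{B}{Nx_0}\Bigl(\frac{n}{N(n+1)}-2x_0^2\Bigr).
\]
This is negative exactly when $(B/a)^2>N^3/(2(N^2-1))$, and the right side is at
most $9N/16$ for $N\geq3$. For small $\eta$ no such cut is profitable, which was
the only purpose of~\eqref{eq:eta}.\qed
\end{proof}

\subsection{Budget and accuracy}

Identity~\eqref{eq:jury} also gives the general accuracy bound of~\cite{BS}. The
reduction to $F_n$ below follows that paper. A telescoping sum then replaces its
differentiation and integration of the binomial tail. Write
$c_m=\binom{2m}{m}/4^m$.

\begin{theorem}[Accuracy at symmetric efforts; Theorem~2 of~\cite{BS}]
Under any payment rule satisfying BC, an equilibrium satisfying PC has
$a\sum_ix_i\leq B$. If all its efforts are equal, then, whatever the voting
strategies,
\[
\Pr(\mathrm{success})\leq\max\{\mu,1-\mu\}+2\min\{\mu,1-\mu\}\,\frac Ba\,c_n .
\]
For fixed $B$, $a$ and $\mu$, the last term tends to zero as $n\to\infty$.
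\end{theorem}

\begin{proof}
Summing PC over the DReps and using BC gives the first claim. Let $x$ be the
common effort, and suppose $\mu\geq1/2$; the other case is the same with the
states and outcomes exchanged. For a signal vector $s$, let $P_g(s)$ and
$P_b(s)$ be its probabilities in the good and bad states, and let $\phi(s)$ be
the probability of rejection given $s$. Then
\begin{align*}
\Pr(\mathrm{success})
&=\mu+\sum_s\phi(s)\bigl[(1-\mu)P_b(s)-\mu P_g(s)\bigr]\\
&\leq\mu+(1-\mu)\sum_s\max\{P_b(s)-P_g(s),0\}\\
&=\mu+(1-\mu)\bigl(2F_n(x)-1\bigr),
\end{align*}
because $P_b(s)\geq P_g(s)$ when most signals are bad and $P_b(s)\leq P_g(s)$
otherwise. For $m\geq1$ we have $c_m=(2m+1)c_m-(2m-1)c_{m-1}$.
Thus~\eqref{eq:jury} and $pq\leq1/4$ give
\[
F_n(x)-\frac12\leq x\sum_{m=0}^nc_m=xNc_n\leq\frac Ba\,c_n .
\]
Finally, $c_n\sim1/\sqrt{\pi n}$ by Stirling's formula.\qed
\end{proof}

\end{document}
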